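\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rhoA}{\rho_{\mathrm{always}}}
\newcommand{\rhoN}{\rho_{\mathrm{never}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Certifying the Value of Privileged Information\\ Directly from the Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is sometimes trained with features that it will not see when it makes predictions. Bokov, Schmitt, Dunjko and Wang assess such \textit{privileged information} (PI) by comparing two Gibbs posteriors, one with access to it and one without. Their main theorem states that both posteriors satisfy Catoni's risk certificate with high probability, and that the larger partition function gives the tighter certificate. The existing proof imports Catoni's PAC-Bayes theorem, which controls all posteriors at once and rests on the Donsker--Varadhan change of measure. We give a self-contained proof of a few lines that uses neither. Validity of each certificate is Markov's inequality for one explicit ratio, whose mean is at most one by the convexity of $t\mapsto t^{-N}$. No inequality for relative entropy is needed, and the constants, confidence level and range of temperatures are unchanged.
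\end{abstract}

\section{Introduction}

Training data are often richer than the data a deployed model receives. An expert annotation or a costly measurement may accompany every training example and no test example. Learning Using Privileged Information (LUPI)~\citep{VV09} studies how to benefit from such features, and a natural first question is how much they could be worth.

Methods such as SVM+~\citep{VV09} and generalized distillation~\citep{LBSV16} approach this question through a particular algorithm. Bokov, Schmitt, Dunjko and Wang~\citep{BSDW26} instead compare two idealized Gibbs posteriors, called the always-PI and never-PI endpoints. Their main result~\citep[Thm.~2]{BSDW26} has two parts. The probabilistic part says that the Catoni certificates of both endpoints are valid. The algebraic part says that the log-partition gap $\Delta Z$ decides which certificate is smaller.

All of the difficulty lies in the probabilistic part, for which they cite Catoni's theorem~\citep{Catoni07}. Written out in full, that route proves a variational inequality for relative entropy, uses it to bound the risk of every posterior, and then specializes to the Gibbs posterior, where the entropy cancels. We observe that if the cancellation is carried out first, the variational inequality is never needed. The contributions of this note are:
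\begin{itemize}
\item We prove \citep[Thm.~2]{BSDW26} at full strength from Jensen's inequality, Markov's inequality and Tonelli's theorem. The entire proof is Appendix~\ref{app:main}.
\item We identify the step of the shortest earlier derivation known to us that is removed, and explain why it is redundant (Sec.~\ref{sec:compare}).
\item As a supplement, we adapt the calculation to the two-sided certificate \citep[Thm.~3]{BSDW26} (Sec.~\ref{sec:further}).
\end{itemize}

\section{Background}\label{sec:background}

Let $S=((X_i,Y_i))_{i=1}^N$ consist of independent draws from a law $\mathcal D$ on $\mathcal X\times\mathcal Y$. Let $\mathcal H$ be a measurable space of hypotheses $h\colon\mathcal X\to\R$, with a prior $\pi$ that does not depend on the sample. The loss $\ell(h(x),y)$ lies in $[0,1]$ and is measurable in $(h,x,y)$. The true and empirical risks are
\[
R(h)\coloneqq\E_{(X,Y)\sim\mathcal D}\,\ell(h(X),Y),\qquad
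r(h)\coloneqq\frac1N\sum_{i=1}^N\ell(h(X_i),Y_i).
\]
We write $\avg{f}_\rho\coloneqq\int f\dif\rho$ for an average over hypotheses. Without a subscript, $\E$ is the expectation over the sample.

\subsection{Learning Using Privileged Information}

In LUPI, $S$ is the projection of an i.i.d.\ sample $S^*=((X_i,X_i^*,Y_i))_{i=1}^N$, where $X_i^*$ is the PI. Privileged hypotheses $h^*(x,x^*)$ form a space $\mathcal H^*$ with a data-independent prior $\pi^*$. Their risks $R^*$ and $r^*$ are defined as above from the jointly measurable loss $\ell(h^*(x,x^*),y)$. Thus the starred problem is an ordinary learning problem with input $(x,x^*)$, and anything proved without stars also holds with stars.

In~\citep{BSDW26}, the hypothesis spaces are Polish and $\pi$ is the image of $\pi^*$ under a deployment map. That setting is a special case of ours.

\subsection{PAC-Bayes Framework}\label{sec:pacbayes}

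For $\lambda>0$, $\varepsilon\in(0,1)$ and a posterior $\rho\ll\pi$, the \emph{Catoni certificate} is the number
\begin{equation}\label{eq:cert}
B_\lambda(\rho)\coloneqq\Phi^{-1}_{\lambda/N}\!\left(\avg{r}_\rho+\frac{\KL(\rho\Vert\pi)+\log\varepsilon^{-1}}{\lambda}\right),
\qquad
\Phi^{-1}_{a}(x)\coloneqq\frac{1-e^{-ax}}{1-e^{-a}},
\end{equation}
where $\KL(\rho\Vert\pi)\coloneqq\avg{\log(\dif\rho/\dif\pi)}_\rho$. Catoni~\citep{Catoni07} showed that, outside an event of probability at most $\varepsilon$, one has $\avg{R}_\rho\le B_\lambda(\rho)$ for all $\rho$. We use the definition~\eqref{eq:cert} but not this theorem.

The standard proof passes through the Donsker--Varadhan inequality~\citep[Lemma~1.1.3]{Catoni07},
\begin{equation}\label{eq:dv}
\avg{U}_\rho-\KL(\rho\Vert\pi)\le\log\avg{e^U}_\pi\qquad\text{for bounded measurable }U.
\end{equation}
The same is true of later streamlined treatments~\citep{BGLR16,Alquier24}. In particular, B\'egin et al.~\citep{BGLR16} reduce the PAC-Bayes argument to four inequalities: Jensen, change of measure, Markov, and a bound on an exponential moment. Germain et al.~\citep[Cor.~2]{GBLL16} substitute the Gibbs posterior into Catoni's theorem and obtain the closed form of the certificate that we use below. They also note that it ranks models by their marginal likelihood.

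Closest to our argument are the \emph{disintegrated} bounds~\citep{Catoni07,BF07,RKSS20}, applied to Gibbs posteriors by Viallard et al.~\citep{VEHMZ24} and Maurer~\citep{Maurer25}. These proofs cancel the posterior density inside an exponential moment and then apply Markov's inequality, and we borrow that cancellation. Their conclusions concern one hypothesis drawn at random, with the probability taken over both the draw and the sample. The theorem below concerns the posterior average.

\section{Direct Analysis of the Endpoint Certificates}

We first define the endpoints and state the criterion. We then compare our proof with the earlier one, and finally turn to the two-sided certificate.

\subsection{Endpoint posteriors}

Fix $\lambda>0$. The partition functions are $Z_\lambda\coloneqq\avg{e^{-\lambda r}}_\pi$ and $Z^*_\lambda\coloneqq\avg{e^{-\lambda r^*}}_{\pi^*}$, both in $[e^{-\lambda},1]$. The endpoints are given by
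\begin{equation}\label{eq:gibbs}
\frac{\dif\rhoN}{\dif\pi}\coloneqq\frac{e^{-\lambda r}}{Z_\lambda},\qquad
\frac{\dif\rhoA}{\dif\pi^*}\coloneqq\frac{e^{-\lambda r^*}}{Z^*_\lambda}.
\end{equation}
Let $B_\lambda$ be the certificate~\eqref{eq:cert} of $\rhoN$, and let $B^*_\lambda$ be that of $\rhoA$, computed from $r^*$ and $\pi^*$. Following~\citep{BSDW26}, we compare the endpoints through three gaps:
\begin{gather*}
\Delta_r\coloneqq\avg{r}_{\rhoN}-\avg{r^*}_{\rhoA},\qquad
\Delta_{\mathrm{KL}}\coloneqq\KL(\rhoA\Vert\pi^*)-\KL(\rhoN\Vert\pi),\\
\Delta Z\coloneqq\log Z^*_\lambda-\log Z_\lambda .
\end{gather*}

\subsection{The partition-function criterion}

\begin{theorem}[Validity and order of the endpoint certificates; {\citep[Thm.~2]{BSDW26}}]\label{thm:main}
Let $\lambda>0$ and $0<\varepsilon<1/2$. The event
\begin{equation}\label{eq:valid}
\avg{R^*}_{\rhoA}\le B^*_\lambda\quad\text{and}\quad\avg{R}_{\rhoN}\le B_\lambda
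\end{equation}
has probability at least $1-2\varepsilon$. Moreover, every sample satisfies
\begin{equation}\label{eq:order}
B^*_\lambda<B_\lambda\iff\Delta_r>\frac{\Delta_{\mathrm{KL}}}{\lambda}\iff\Delta Z>0 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Proof idea.}
Put $c\coloneqq1-e^{-\lambda/N}$ and $m\coloneqq1-cR$. At the Gibbs posterior, the definition of the certificate reads $1-cB_\lambda=(\varepsilon Z_\lambda)^{1/N}$. Hence a larger partition function means a smaller certificate, and the certificate fails exactly when the ratio $Z_\lambda/\avg{m}_{\rhoN}^N$ exceeds $1/\varepsilon$. By convexity, this ratio is at most $Z_\lambda\avg{m^{-N}}_{\rhoN}$. The factor $Z_\lambda$ now cancels the normalization of the posterior. What remains is a prior average of the variables $e^{-\lambda r(h)}/m(h)^N$, each of mean at most one, so Markov's inequality applies.

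\subsection{Comparison with the change-of-measure proof}\label{sec:compare}

The shortest earlier self-contained derivation known to us is Catoni's argument~\citep[Sec.~1.1]{Catoni07}, in the four-step form of~\citep{BGLR16}, followed by the Gibbs substitution of~\citep{GBLL16,BSDW26}. Our proof shares its moment bound for a fixed hypothesis, its use of Markov's inequality, and its algebra. The two differ in how they handle the dependence of the posterior on the sample.

The earlier proof uses the convexity of Catoni's function, for which $\lambda\Phi_{\lambda/N}(R)=-N\log m$. It then proves~\eqref{eq:dv} and applies it to $U=-N\log m-\lambda r$. At $\rho=\rhoN$, once the entropy has been cancelled, these two steps say
\begin{equation}\label{eq:detour}
\avg{m}_\rho^{-N}
\;\underset{\text{convexity of }\Phi}{\le}\;
\exp\avg{-N\log m}_\rho
\;\underset{\text{Donsker--Varadhan}}{\le}\;
\avg{m^{-N}}_\rho .
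\end{equation}
Both inequalities are strict unless $R$ is $\pi$-almost surely constant. In particular, the Gibbs endpoint is in general not the equality case of~\eqref{eq:dv} for this $U$, so the change of measure does not vanish merely by specializing the earlier proof.

However, the outer terms of~\eqref{eq:detour} can be compared directly, because $t^{-N}$ is convex. The logarithm in the middle term serves to separate the density of an arbitrary posterior from the risk. The Gibbs density is proportional to the factor $e^{-\lambda r}$ already present in the moment, so there is nothing to separate. The four inequalities therefore become three, and the one removed is the only information-theoretic one. Relative entropy appears in our proof only because it appears in the statement. What we give up is uniformity over all posteriors, which Thm.~\ref{thm:main} does not assert.

\begin{remark}[Unbounded losses]
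Suppose that $\ell$ takes values in $[0,\infty)$, and redefine $m(h)\coloneqq\E\, e^{-\lambda\ell(h(X_1),Y_1)/N}\in(0,1]$. Then $\E\,e^{-\lambda r(h)}=m(h)^N$, and Eq.~\eqref{eq:key} of the proof holds unchanged. Hence $\avg{m}_{\rhoN}\ge(\varepsilon Z_\lambda)^{1/N}$ with probability at least $1-\varepsilon$. For classification with log-loss and $\lambda=N$, the quantity $1-\avg{m}_{\rhoN}$ is the error rate of a label drawn from the exact posterior predictive distribution. That error is thus at most $1-(\varepsilon Z_N)^{1/N}$, and likewise with stars, so $\Delta Z$ again orders two valid certificates. The device of replacing the risk by an exponential moment of the loss is known from Zhang~\citep{Zhang06}.
\end{remark}

\subsection{From upper certificates to true-risk separation}\label{sec:further}

Nothing in this subsection is needed for Thm.~\ref{thm:main}. To compare true risks, Bokov et al.\ pair $B_\lambda^*$ with a lower certificate $L_\lambda\coloneqq1-\Phi^{-1}_{\lambda/N}(b)$. In their notation $B^*_\lambda=\Phi^{-1}_{\lambda/N}(a^*)$, where
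\[
a^*\coloneqq\avg{r^*}_{\rhoA}+\frac{\KL(\rhoA\Vert\pi^*)+\log\varepsilon^{-1}}{\lambda},\qquad
b\coloneqq1-\avg{r}_{\rhoN}+\frac{\KL(\rhoN\Vert\pi)+\log\varepsilon^{-1}}{\lambda}.
\]

\begin{theorem}[Separation of the endpoint risks; {\citep[Thm.~3]{BSDW26}}]\label{thm:two}
Let $\lambda>0$ and $0<\varepsilon<1/2$. The event that $\avg{R^*}_{\rhoA}\le B^*_\lambda$ and $\avg{R}_{\rhoN}\ge L_\lambda$ has probability at least $1-2\varepsilon$. On it, $B_\lambda^*<L_\lambda$ implies $\avg{R^*}_{\rhoA}<\avg{R}_{\rhoN}$. Every sample satisfies
\begin{equation}\label{eq:sep}
B^*_\lambda<L_\lambda\iff e^{-\lambda a^*/N}+e^{-\lambda b/N}>1+e^{-\lambda/N}.
\end{equation}
With $C_\lambda\coloneqq1-Nc/\lambda$, the following two conditions are equivalent, and they imply $B^*_\lambda<L_\lambda$:
\begin{align}
\Delta_r&>\frac{\KL(\rhoA\Vert\pi^*)+\KL(\rhoN\Vert\pi)+2\log\varepsilon^{-1}}{\lambda}+C_\lambda,\label{eq:suff1}\\
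\log(Z_\lambda Z^*_\lambda)&>2\bigl(\log\varepsilon^{-1}-\lambda\avg{r}_{\rhoN}\bigr)+\lambda C_\lambda.\label{eq:suff2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

\paragraph{Proof idea.}
As in~\citep{BSDW26}, we pass to the loss $1-\ell$. Since $\rhoN$ is not the Gibbs posterior of that loss, an exponential factor survives the cancellation, and we apply Jensen's inequality to $e^uv^{-N}$ in place of $v^{-N}$. Here the gain over the usual proof is only one of presentation, as its two convexity steps are merged into one.

\section{Conclusion}

The endpoint criterion for privileged information can be proved without a general PAC-Bayes theorem. Once the certificate is written in terms of the partition function, the ordering can be read off, and validity follows from the convexity of a negative power together with a moment bound for one hypothesis. The simplification depends on the posterior being the Gibbs measure of the certified loss at the certificate's temperature. The deployed posterior of~\citep{BSDW26} is generally not of this form, and we claim no simplification of their deployment corollaries.

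\appendix
\section{Proofs}

\subsection{Validity and Order of the Endpoint Certificates}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Write $\rho=\rhoN$, $c=1-e^{-\lambda/N}$ and $m(h)=1-cR(h)\in[e^{-\lambda/N},1]$.

\emph{Order.} Averaging the logarithm of the density~\eqref{eq:gibbs} under $\rho$, and inserting the result in~\eqref{eq:cert}, gives
\begin{equation}\label{eq:closed}
\lambda\avg{r}_\rho+\KL(\rho\Vert\pi)=-\log Z_\lambda,\qquad 1-cB_\lambda=(\varepsilon Z_\lambda)^{1/N}.
\end{equation}
The same identities hold with stars. The first yields $\lambda\Delta_r-\Delta_{\mathrm{KL}}=\Delta Z$, and the second shows that $B^*_\lambda<B_\lambda$ exactly when $Z^*_\lambda>Z_\lambda$. This proves~\eqref{eq:order}.

\emph{Validity.} On $[0,1]$, the convex function $e^{-\lambda t/N}$ lies below its chord $1-ct$. Since the examples are independent, every fixed $h$ therefore satisfies the classical bound~\citep{Hoeffding63}
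\[
\E\,e^{-\lambda r(h)}=\prod_{i=1}^N\E\,e^{-\lambda\ell(h(X_i),Y_i)/N}\le m(h)^N .
\]
By Jensen's inequality for $t\mapsto t^{-N}$, followed by $Z_\lambda\dif\rho=e^{-\lambda r}\dif\pi$ and Tonelli's theorem,
\begin{equation}\label{eq:key}
\E\,\frac{Z_\lambda}{\avg{m}_\rho^N}
\;\le\;\E\Bigl[Z_\lambda\avg{m^{-N}}_\rho\Bigr]
\;=\;\int\frac{\E\,e^{-\lambda r(h)}}{m(h)^N}\,\pi(\dif h)
\;\le\;1 .
\end{equation}
As $\avg{m}_\rho=1-c\avg{R}_\rho$, Eq.~\eqref{eq:closed} shows that $\avg{R}_\rho>B_\lambda$ is the event $Z_\lambda/\avg{m}_\rho^N>1/\varepsilon$. By Markov's inequality, its probability is at most $\varepsilon$. The same holds with stars, and adding the two failure probabilities proves~\eqref{eq:valid}.
\end{proof}

\subsection{Separation of the Endpoint Risks}\label{app:two}

\begin{proof}[Proof of Thm.~\ref{thm:two}]
Keep $\rho$ and $c$ as above, and let $\bar m\coloneqq1-c(1-R)\in[e^{-\lambda/N},1]$. By~\eqref{eq:closed},
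\begin{equation}\label{eq:ab}
\lambda a^*=-\log(\varepsilon Z^*_\lambda),\qquad
\lambda b=\lambda-2\lambda\avg{r}_\rho-\log(\varepsilon Z_\lambda).
\end{equation}
The chord bound for the loss $1-\ell$ gives $\E\,e^{-\lambda(1-r(h))}\le\bar m(h)^N$. The function $e^uv^{-N}=\exp(u-N\log v)$ is convex on $\R\times(0,\infty)$, being the exponential of a convex function. Hence
\[
\E\,\frac{e^{-\lambda b}}{\avg{\bar m}_\rho^N}
=\varepsilon\,\E\,\frac{Z_\lambda\, e^{\lambda(2\avg{r}_\rho-1)}}{\avg{\bar m}_\rho^N}
\le\varepsilon\,\E\left[Z_\lambda\Bigl\langle\frac{e^{\lambda(2r-1)}}{\bar m^N}\Bigr\rangle_{\!\rho}\right]
=\varepsilon\int\frac{\E\,e^{-\lambda(1-r(h))}}{\bar m(h)^N}\,\pi(\dif h)\le\varepsilon .
\]
The event $\avg{R}_\rho<L_\lambda$ is the event $\avg{\bar m}_\rho<e^{-\lambda b/N}$, so by Markov's inequality it has probability at most $\varepsilon$. Appendix~\ref{app:main} gives the same bound for $\avg{R^*}_{\rhoA}>B^*_\lambda$. Outside these two events, $B_\lambda^*<L_\lambda$ implies $\avg{R^*}_{\rhoA}\le B^*_\lambda<L_\lambda\le\avg{R}_\rho$.

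The remaining algebra follows~\citep{BSDW26}. By the definitions and $e^{-x}\ge1-x$,
\[
c\,(L_\lambda-B^*_\lambda)=e^{-\lambda a^*/N}+e^{-\lambda b/N}-1-e^{-\lambda/N}\;\ge\;c-\frac{\lambda}{N}(a^*+b).
\]
The equality proves~\eqref{eq:sep}. The inequality shows that $a^*+b<1-C_\lambda$ suffices for $B^*_\lambda<L_\lambda$. This condition is~\eqref{eq:suff1} by the definitions of $a^*$ and $b$, and it is~\eqref{eq:suff2} by~\eqref{eq:ab}.
\end{proof}

\end{document}
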